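# Optimal Learning-Rate Schedules by Completing a Square: Power Decay and Warmup-Stable-Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li et al. (2026) on optimal learning-rate schedules (LRSs) under the functional scaling law. The theorem says that the optimal schedule is a **power decay** for easy tasks and has a **warmup–stable–decay (WSD)** shape for hard tasks. It also gives the orders of the peak learning rate, the decay fraction and the final loss. We write down one schedule and certify it against all competitors by completing a square. Only one-variable calculus is needed, and the same certificate serves both regimes. The proof also yields existence, uniqueness and an exact formula at every horizon. At the critical source exponent $s=1-1/\beta$, it shows that pure power decay is optimal exactly when the stability threshold is at least $s/2$.

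## 1 Introduction

A learning-rate schedule has to make progress on the signal while limiting the noise that survives to the last step. The functional scaling law (FSL) of Li et al. (2025) expresses both effects in one functional of the schedule. Li et al. (2026) minimized this functional under an upper bound on the learning rate and found a transition from power decay to WSD. Bordelon & Mori (2026) obtained the same two shapes in a random feature model.

The difficulty lies in the upper bound. Without it, Li et al. (2026) fix the total intrinsic time, apply the Cauchy–Schwarz inequality, and then optimize the total. When the bound is active, their argument has four further stages: Karush–Kuhn–Tucker (KKT) conditions in function space, a rearrangement argument for monotonicity, an Euler–Lagrange equation on the decay phase, and an asymptotic minimization over two parameters. This suggests a question: *can the optimal schedule be checked directly, with the bound in place from the start?*

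We show that it can. The theorem is due to Li et al. (2026), and verification by a pointwise inequality is a classical method (Carathéodory, 1935). Our contributions are the following.

**One certificate for both regimes.** A quadratic identity and a monotonicity check prove global optimality, including the choice of total intrinsic time. They replace all the stages listed above. The rates then follow from a two-sided estimate of one integral.

**The exact boundary between the regimes.** The review version of Li et al. (2026) assigns $s=1-1/\beta$ to the power-decay regime, and the conference version leaves this case undecided. We settle it. The claimed loss rate always holds, but the claimed shape is false when the stability threshold is below $s/2$.

## 2 Preliminaries

**Notation.** Fix a source exponent $s>0$, a capacity exponent $\beta>1$ and a stability threshold $h=\eta_{\text{stability}}>0$. Put
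$$\kappa=1-\frac1{2\beta},\qquad s_c=1-\frac1\beta=2\kappa-1 .$$
The relation $A\eqsim B$ means that $A/B$ lies between two positive constants for all large horizons $N$. The constants depend only on the fixed parameters. Schedules that agree almost everywhere are identified.

### 2.1 Functional Scaling Laws

A schedule is *admissible* if it is a measurable function $\eta:[0,N]\to[0,h]$. Its intrinsic time is $t(z)=\int_0^z\eta$. These $t$ are exactly the absolutely continuous functions with $t(0)=0$ and $0\le t'\le h$. The final-step FSL loss is
$$\mathcal F[\eta]=(1+t(N))^{-s}+\int_0^N\big(1+t(N)-t(z)\big)^{-(2-1/\beta)}\eta(z)^2\,dz .$$

### 2.2 Remaining Intrinsic Time

Call $x(z)=1+\int_z^N\eta$ the *state* of the schedule. In terms of the state,
$$\mathcal F[\eta]=x(0)^{-s}+\int_0^N x^{-2\kappa}\eta^2\,dz. \tag{1}$$
The state is Lipschitz, with $x'=-\eta$ a.e. and $x(N)=1$. For every continuous $f$ on $[1,\infty)$, the chain rule applied to an antiderivative of $f$ gives
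$$\int_z^N f(x(u))\,\eta(u)\,du=\int_1^{x(z)}f(y)\,dy. \tag{2}$$
This remains valid when $\eta$ vanishes on a set of positive measure.

## 3 Optimal Learning Rate Schedules

The problem is
$$\mathcal E_N^*=\inf\{\mathcal F[\eta]:\eta\text{ admissible}\}. \tag{3}$$

**Theorem 3.1 (Optimal learning-rate schedules).** *For every $N>0$, problem (3) has a unique minimizer. For some $c=c_N>0$ it equals*
$$\eta^*(z)=\min\left\{h,\ c\Big(1+\frac{c\,(N-z)}{2\beta}\Big)^{2\beta-1}\right\}. \tag{4}$$
*For all large $N$, it has the following form.*

- ***Easy-task regime*** *($s>s_c$, or $s=s_c$ and $h\ge s/2$). For some $\delta_N\to0$,*
$$\eta^*(z)=\eta_{\text{peak}}\Big(1+\delta_N-\frac zN\Big)^{2\beta-1},\qquad \eta_{\text{peak}}\eqsim N^{-\frac{1+s\beta-\beta}{1+s\beta}},\qquad \mathcal E_N^*\eqsim N^{-\frac{s\beta}{s\beta+1}}. \tag{5}$$

- ***Hard-task regime*** *($s<s_c$). For some $N_1\in(0,N)$ and $\varepsilon_N\to0$,*
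$$\eta^*(z)=\begin{cases}h,&0\le z\le N_1,\\[2pt] h\Big(1-(1-\varepsilon_N)\dfrac{z-N_1}{N-N_1}\Big)^{2\beta-1},&N_1<z\le N,\end{cases} \tag{6}$$
*and*
$$r_N^*:=\frac{N-N_1}{N}\eqsim N^{-\frac{(1-1/\beta)-s}{2-1/\beta}},\qquad \mathcal E_N^*\eqsim N^{-s}. \tag{7}$$

Appendix C contains the whole proof. The statement includes every case of Theorem 3.1 in the review version of Li et al. (2026) except $s=s_c$ with $h<s/2$. Section 4 shows that their statement needs correcting in that case and gives the correct one.

Two observations explain the result.

- **The decay shape.** Below the threshold $h$, every step contributes the same amount $x^{-2\kappa}\eta^2=c^2$ to the noise term. This makes $x^{1/(2\beta)}$ affine in $z$ and produces the exponent $2\beta-1$.
- **The transition.** The best first learning rate from an initial state $X$ is $\min\{h,\frac s2X^{s_c-s}\}$. Since $X$ grows with the horizon, the sign of $s_c-s$ decides whether training starts at the threshold.

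**Remark 3.2.** The term written $o_N(1)$ in the original hard-task formula is $\varepsilon_N(z-N_1)/(N-N_1)$, which tends to zero uniformly in $z$. It cannot be taken constant in $z$. Continuity at $N_1$ would force that constant to be zero, whereas (4) gives $\eta^*(N)>0$.

## 4 Extensions: The Critical Exponent and General Offsets

**Proposition 4.1 (Critical tasks with a small threshold).** *Let $s=s_c$ and $h<s/2$. Then $\mathcal E_N^*\eqsim N^{-s}=N^{-s\beta/(s\beta+1)}$. For large $N$ the minimizer has the form (6), and*
$$r_N^*\longrightarrow\frac{2\beta\rho}{1-\rho+2\beta\rho}\in(0,1),\qquad \rho=\Big(\frac h{s-h}\Big)^{1/(1+s)} .$$

**Example.** For $\beta=2$, $s=1/2$ and $h=1/18$, we get $\rho=1/4$ and $r_N^*\to4/7$. Asymptotically, the optimal schedule is constant on the first $3/7$ of training, so it is not of the form (5).

The conference version of Li et al. (2026) allows general offsets in the FSL. The same proof covers them.

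**Proposition 4.2 (General offsets).** *Fix $c_S,c_K>0$. In $\mathcal F$, use the signal term $(c_S+t)^{-s}$ and the kernel $(c_K+t)^{-(2-1/\beta)}$. For $s\ne s_c$ and large $N$, there is a unique minimizer. It satisfies (5) if $s>s_c$, and (6)–(7) if $s<s_c$.*

Both propositions are proved in Appendix D.

## 5 Conclusion

Power decay and WSD are two cases of the clipped power law (4), and one completed square proves that this schedule is optimal. The regimes differ only in whether the clipping is active at the first step. The argument concerns the FSL functional. Passing from that functional to discrete SGD is a separate matter.

## References

Blake Bordelon and Francesco Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

Constantin Carathéodory. *Variationsrechnung und partielle Differentialgleichungen erster Ordnung*. Teubner, 1935.

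Binghui Li, Fengling Chen, Zixun Huang, Lean Wang, and Lei Wu. Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.

Binghui Li, Zilin Wang, Fengling Chen, Shiyang Zhao, Ruiheng Zheng, and Lei Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup–stable–decay. COLT 2026, arXiv:2602.06797. ("Review version" refers to the anonymous manuscript of the same title.)

Hans Josef Pesch. Carathéodory on the road to the maximum principle. *Documenta Mathematica*, Extra Volume ISMP, 2012.

Garrett G. Wen, Alberto Bietti, Nikhil Ghosh, Theodor Misiakiewicz, and Denny Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

Qifan Yu, Xinyu Ma, Xingyan Bin, and Di He. Your LR schedule may not be principled: Effective learning rate scheduling in weight-normalized training. arXiv:2610.40362, 2026.

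# Appendix

## A Related Work

**Optimal schedules under power laws.** The closest work is Li et al. (2026). Besides the theorem, we owe to them the observation that the unconstrained optimum is proportional to the inverse square root of the forgetting kernel. Our account of their proof refers to Appendix C of the review version. For the conference version we compare statements only.

Bordelon & Mori (2026) use the remaining intrinsic time as the unknown, as we do. They derive the decay law from Noether's theorem, for the functional without offsets. On the decay phase, our $c^2$ corresponds to their conserved quantity. A conservation law is a necessary condition for optimality, whereas Step 2 below proves sufficiency and includes the constraint.

Wen et al. (2026) explain power decay as equalizing the noise contributed by each step. They analyze the SGD loss itself and prove that this schedule is optimal in the easy phase, including the leading constant. They also study the hard phase. Their objective differs from (3), whose exact minimizer is our subject.

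**Verification arguments.** Adding an exact derivative so that an integrand can be minimized pointwise is Carathéodory's method of equivalent problems. See Pesch (2012) for an account. Yu et al. (2026) complete a square to optimize a different schedule objective, arising in weight-normalized training. What we add is the explicit certificate for (3), which handles the threshold and the free total intrinsic time together, and the short derivation of the rates from it.

## B Proof Sketch of Theorem 3.1

This section only motivates the definitions in Appendix C.

**Step 1: Constructing a candidate.** Suppose a schedule has initial state $X$, and prepend a short interval with learning rate $e$. The loss falls at rate $sX^{-s-1}e-X^{-2\kappa}e^2$. Let $a$ be the maximizer over $[0,h]$ and $c^2$ the maximum, so that $c^2$ is the value of one training step. If each step is charged $c^2$, one unit of intrinsic time at state $y$ costs $y^{-2\kappa}e+c^2/e$. The cheapest admissible rate is $v(y)=\min\{h,cy^\kappa\}$. We follow this rule and choose $X$ so that it takes $N$ steps.

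**Step 2: Completing the square.** Every schedule costs at least a function of its initial state, and this function is smallest at $X$.

**Step 3: Reading off the shape and the rates.** The construction gives $aN\eqsim X$, which determines all the exponents.

## C Proof of Theorem 3.1 (Optimal LRS under FSL)

### C.1 Step 1: Constructing a Candidate

For a parameter $X\ge1$, define $a,c>0$ and a function $v$ on $[1,\infty)$ by
$$a=\min\Big\{h,\ \frac s2X^{s_c-s}\Big\},\qquad c^2=aX^{-2\kappa}\big(sX^{s_c-s}-a\big),\qquad v(y)=\min\{h,\ cy^\kappa\}. \tag{8}$$
These definitions give
$$cX^\kappa=a\le h\quad\text{if }\ \tfrac s2X^{s_c-s}\le h,\qquad\qquad cX^\kappa>a=h\quad\text{otherwise}. \tag{9}$$
In both cases $v(X)=a$.

The integral $\int_1^Xdy/v(y)$, in which $v$ also depends on $X$, is continuous in $X$. It vanishes at $X=1$ and is at least $(X-1)/h$. We may therefore fix $X$ so that it equals $N$. From now on $X$, $a$, $c$ and $v$ are fixed. Define $x^*$ and $\eta^*$ on $[0,N]$ by
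$$\int_1^{x^*(z)}\frac{dy}{v(y)}=N-z,\qquad \eta^*=v(x^*). \tag{10}$$
Then $(x^*)'=-\eta^*$, $x^*(N)=1$ and $x^*(0)=X$. Thus $\eta^*$ is admissible and has state $x^*$.

### C.2 Step 2: Completing the Square

Put $m(y)=y^{-2\kappa}v(y)+c^2/v(y)$. For $y\ge1$ and $e\in[0,h]$, writing $v=v(y)$ and expanding gives
$$y^{-2\kappa}e^2+c^2-m(y)\,e=y^{-2\kappa}(e-v)^2+\Big(1-\frac ev\Big)\big(c^2-y^{-2\kappa}v^2\big). \tag{11}$$
The last product is nonnegative. Indeed, if $v<h$ its second factor is zero, and if $v=h$ both factors are nonnegative.

Let $\eta$ be any admissible schedule, with state $x$. Set $y=x(z)$ and $e=\eta(z)$ in (11) and integrate over $[0,N]$. By (1) and (2),
$$\mathcal F[\eta]+c^2N\ \ge\ \Psi(x(0))+\int_0^Nx^{-2\kappa}\big(\eta-v(x)\big)^2dz,\qquad \Psi(y):=y^{-s}+\int_1^ym. \tag{12}$$
Equality holds for $\eta^*$, because the right side of (11) vanishes when $e=v$. Hence $\mathcal F[\eta^*]+c^2N=\Psi(X)$.

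Next, $\Psi$ is smallest at $X$. Since $v(X)=a$, definition (8) gives $m(X)=sX^{-s-1}$, so $\Psi'(X)=0$. Moreover,
$$y^\kappa\,\Psi'(y)=c\Big(w+\frac1w\Big)-s\,y^{-s-\frac1{2\beta}},\qquad w:=\frac{cy^\kappa}{v(y)}=\max\Big\{1,\frac{cy^\kappa}h\Big\}.$$
The right side is strictly increasing in $y$, because $w\ge1$ is nondecreasing. So $\Psi'$ is negative before $X$ and positive after $X$.

Inequality (12) now gives
$$\mathcal F[\eta]-\mathcal F[\eta^*]\ \ge\ \int_0^Nx^{-2\kappa}\big(\eta-v(x)\big)^2dz .$$
Thus $\eta^*$ is a minimizer, and every minimizer satisfies $\eta=v(x)$ a.e. By (2) with $f=1/v$, the state of such a schedule solves (10), so it equals $x^*$. This proves uniqueness.

### C.3 Step 3: Reading Off the Shape and the Rates

**The loss.** The function $v$ is nondecreasing and $v(y)/y^\kappa$ is nonincreasing. Hence $a(y/X)^\kappa\le v(y)\le a$ on $[1,X]$. Inserting these bounds into $N=\int_1^Xdy/v$ gives
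$$X-1\le aN\le2\beta X .$$
Since $X/a=\max\{X/h,\ \frac2sX^{s+1/\beta}\}$, the upper bound forces $X\to\infty$ as $N\to\infty$. Therefore
$$aN\eqsim X,\qquad X\eqsim N^{\min\{1,\ \beta/(s\beta+1)\}}. \tag{13}$$
By (8), the noise integrand of $\eta^*$ is at most $c^2$, and $c^2\le saX^{-s-1}$. So
$$X^{-s}\le\mathcal F[\eta^*]\le X^{-s}+c^2N\le(1+2\beta s)X^{-s}.$$
Together with (13), this proves the loss rates in (5) and (7).

**The shape.** If $c>h$, then $v\equiv h$ and (4) is immediate. Otherwise, let $N_1$ be the first $z\in[0,N]$ with $c\,x^*(z)^\kappa\le h$. For $z\ge N_1$, the integrand in (10) is $1/(cy^\kappa)$, so
$$x^*(z)^{1/(2\beta)}=1+\frac{c\,(N-z)}{2\beta}. \tag{14}$$
Since $2\beta\kappa=2\beta-1$, the rate $\eta^*=c\,(x^*)^\kappa\le h$ equals the second entry of (4) on $[N_1,N]$. If $N_1>0$, that entry equals $h$ at $N_1$ and exceeds $h$ on $[0,N_1)$, where $\eta^*=h$. This proves (4).

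**Easy-task regime.** For large $N$ the first case of (9) holds, so $N_1=0$. By (14) at $z=0$,
$$\delta_N:=\frac{2\beta}{cN}=\frac1{X^{1/(2\beta)}-1}\to0 .$$
Thus $\eta^*$ is proportional to $(1+\delta_N-z/N)^{2\beta-1}$. Since $\eta^*(0)=a$, relation (13) gives
$$\eta_{\text{peak}}=a\,(1+\delta_N)^{1-2\beta}\eqsim\frac XN\eqsim N^{-\frac{1+s\beta-\beta}{1+s\beta}}.$$

**Hard-task regime.** For large $N$ the second case of (9) holds. Then $a=h$, $X\eqsim N$ and $c^2\eqsim X^{-s-1}\to0$. Hence $c<h<cX^\kappa$, which gives $0<N_1<N$ and
$$B:=x^*(N_1)=(h/c)^{1/\kappa}\eqsim N^{\frac{s+1}{2\kappa}} .$$
By (14), the function $(\eta^*/h)^{1/(2\beta-1)}=(x^*/B)^{1/(2\beta)}$ is affine on $[N_1,N]$. It runs from $1$ to $\varepsilon_N:=B^{-1/(2\beta)}\to0$, which is (6). Finally, (14) at $z=N_1$, with $c=hB^{-\kappa}$, gives
$$h\,(N-N_1)=2\beta(1-\varepsilon_N)B. \tag{15}$$
Therefore $r_N^*\eqsim B/N\eqsim N^{-(s_c-s)/(2\kappa)}$, which completes (7). ∎

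## D Proofs for Section 4 (The Critical Exponent and General Offsets)

### D.1 Proof of Proposition 4.1

The loss estimate in Step 3 holds for all $s$ and $h$, and it gives the stated rate. The second case of (9) holds for every $N$. The derivation of (6) and (15) used only that case, so both remain valid.

Now $c^2=h(s-h)X^{-2\kappa}$ and $2\kappa=1+s$, so $B=\rho X$, where $0<\rho<1$. The two phases therefore satisfy
$$hN_1=X-B=(1-\rho)X,\qquad h(N-N_1)=2\beta(1-\varepsilon_N)\rho X .$$
Dividing the second quantity by their sum gives the limit. ∎

### D.2 Proof of Proposition 4.2

Divide the schedule and the threshold by $c_K$, and the loss by $c_K^{1/\beta}$. The objective becomes (1) with $x(0)^{-s}$ replaced by $\Phi(x(0))$, where
$$\Phi(y)=c_K^{-s-1/\beta}(y+d)^{-s},\qquad d=c_S/c_K-1>-1 .$$
In (8) and (9), replace $sX^{s_c-s}$ by $-X^{2\kappa}\Phi'(X)$. This function is positive, continuous and within constant factors of $X^{s_c-s}$ on $[1,\infty)$. Steps 1 and 3 concern only the candidate, and they hold with different constants. So $\eta^*$ has the asserted shape and rates. In particular, $X\to\infty$ and $\mathcal F[\eta^*]\to0$.

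In Step 2, take $\Psi(y)=\Phi(y)+\int_1^ym$. Then (11), (12) and $\Psi'(X)=0$ are unchanged. The monotonicity argument needs $-y^\kappa\Phi'(y)$ to be strictly decreasing. Its logarithmic derivative is $\kappa/y-(s+1)/(y+d)$. Since $\kappa<s+1$, this is negative on $[Y,\infty)$ for some $Y\ge1$ independent of $N$.

Take $N$ so large that $X\ge Y$ and $\mathcal F[\eta^*]<\Phi(Y)$. Step 2 shows that $\eta^*$ is the unique minimizer among schedules with $x(0)\ge Y$. Every other schedule has loss at least $\Phi(Y)>\mathcal F[\eta^*]$. ∎
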